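# A short proof of the two-thirds rule for the two-step branching splitting model

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the two-step splitting algorithm of Lagnoux-Renaudie, in which a learning phase selects the splitting numbers of a second phase. We give a short, self-contained proof of her expansions of the cost and the variance, with the same constants and sharper remainders. The transition probabilities are assumed to be interior to the truncation interval, a condition that cannot be dropped. Unless the initial splitting numbers are already optimal, we recover her rule: among learning phases of $\rho\to\infty$ particles out of $N$, with $\rho=o(N)$, the asymptotically best ones have $\rho\sim\lambda_sN^{2/3}$, with $\lambda_s$ explicit.

## 1. Introduction

Direct Monte Carlo simulation is poorly suited to a rare event $L$, because almost no trial reaches it. The splitting method inserts intermediate events

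$$L=L_{M+1}\subset L_M\subset\cdots\subset L_1,$$

so that $\mathbb P(L)=P_1\cdots P_{M+1}$, where $P_1=\mathbb P(L_1)$ and $P_{i+1}=\mathbb P(L_{i+1}\mid L_i)$. Each particle that reaches $L_i$ is replaced by $R_i$ copies, which try independently to reach $L_{i+1}$. The method is analyzed through branching processes in [2] and [6], and noninteger splitting numbers are treated in [7].

For a given cost, the best $R_i$ depend on the unknown $P_i$. Lagnoux-Renaudie [8] therefore spends $\rho$ of the $N$ initial particles on learning them, runs the others with the estimated splitting numbers, and pools the two phases. Her main result consists of expansions of the cost and the variance [8, Theorems 4.1 and 4.2] and the resulting rule $\rho\sim\lambda_sN^{2/3}$ [8, Proposition 4.1]. Her proof, the only one we know, conditions alternately on the two phases at every level. It expands in powers of $\rho/N$ at each step and builds a recursion for the variance, in which several covariance terms must be evaluated.

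We prove all three statements from one formula for the mean of a smooth function of a single phase. Three choices shorten the argument.

- We integrate out the whole second phase, and then the whole learning phase. No recursion for the variance is needed.
- We keep $\varepsilon=\rho/N$ as a parameter. All the terms in powers of $\varepsilon$ then come from one rational function.
- We compute the mean square error. The squared bias is $O(N^{-2})$, and no covariance has to be evaluated.

The ingredients are classical. The formula is a version of the delta method for moments [1, Section 27.7] and, for one level, of Voronovskaya's formula for Bernstein polynomials (see [9]). A one-level expansion and successive conditioning are also the tools of [8], and our evaluation of the cost constant follows that paper. Comparing algorithms by the product of cost and variance is standard [3].

Staged designs for Bernoulli populations are studied in [5], and a learning phase is used for splitting diffusion paths in [4]. The closest recent result is that of Wang and Xi [10, Theorems 3 and 4] on subsampling from a finite population. Their risk expansion has the same shape and the same remainder as our Theorem 4.2, and it also leads to the exponent $\frac23$. It concerns a different estimator and sampling scheme. No result of these papers is used in our proofs.

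Section 2 describes the model and Section 3 states the formula for one phase. In Section 4 we state the two expansions and optimize the algorithm. Section 5 concludes. The formula and the expansions are proved in Appendices A, B, and C.

## 2. Previous results and settings

### 2.1. The optimal one-step model

Fix $M\ge1$ and $0<a<b<1$, and let $I=[a,b]^{M+1}$. Throughout, we assume that

$$P=(P_1,\dots,P_{M+1})\in(a,b)^{M+1}.$$

Remark 4.1 explains why the endpoints must be excluded. Put $p_i=P_1\cdots P_i$, with empty products equal to $1$, and

$$\varphi(t)=\sqrt{(1-t)/t},\qquad \psi(t)=\sqrt{t(1-t)}=t\varphi(t).$$

The optimal splitting numbers found in [6] are $R_i=\varphi(P_{i+1})/\psi(P_i)$. When $P$ is replaced by $x\in I$, the products $R_1\cdots R_i$ become

$$\tilde r_0(x)=1,\qquad \tilde r_i(x)=\frac{\varphi(x_{i+1})}{\psi(x_1)\,x_2\cdots x_i},\quad 1\le i\le M.\tag{2.1}$$

Write $r_i=\tilde r_i(P)$, $w_i=r_ip_i$, and $v=1/P_1-1$. Then $w_i=\varphi(P_{i+1})/\varphi(P_1)$, so that

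$$\frac{1-P_{i+1}}{P_{i+1}}=v\,w_i^2,\qquad 0\le i\le M.\tag{2.2}$$

The cost and the relative variance per particle of the optimal model are denoted by

$$C_{\rm opt}=\sum_{i=0}^Mw_i,\qquad V_{\rm opt}=v\,C_{\rm opt}.$$

### 2.2. The two-step model

**2.2.1. The two phases.** Let $m\ge1$ be an integer and let $s=(s_0,\dots,s_M)\in\{1\}\times(0,\infty)^M$. An *$(m,s)$-run* starts from $m$ particles, has splitting numbers $s_i/s_{i-1}$, and produces a vector $Z\in I$ as follows. For $i=0,\dots,M$, given $Z_1,\dots,Z_i$, perform

$$K_i=\lceil m\,s_iZ_1\cdots Z_i\rceil$$

new independent trials with success probability $P_{i+1}$. If $U$ is the fraction of successes, set $Z_{i+1}=a\vee U\wedge b$.

This is one phase of the algorithm of [8], with truncation during the simulation. The numbers of trials are treated there as integers, and we round them up when they are not.

Fix positive initial splitting numbers $R_1^0,\dots,R_M^0$, and let $r_i^0=R_1^0\cdots R_i^0$. Let $N$ and $\rho$ be integers with $1\le\rho\le N/2$, and put $\varepsilon=\rho/N$.

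*Phase 1.* Perform a $(\rho,r^0)$-run, with output $X$.

*Phase 2.* Given $X$, perform an $(N-\rho,\tilde r(X))$-run, with output $Y$.

In the notation of [8], $X_i=\tilde P_i^{(1)}$ and $Y_i=\tilde P_i^{(2)}$. The cost $C$ is the mean total number of trials.

**2.2.2. The estimator.** The estimator of $\mathbb P(L)$ in [8] is

$$\tilde P=\prod_{i=0}^M\bigl(\theta_iX_{i+1}+(1-\theta_i)Y_{i+1}\bigr),\tag{2.3}$$

where $\theta_i=\theta_i(X,Y)$ is the share of the learning phase at level $i$:

$$\theta_i(x,y)=\frac{\varepsilon\,r_i^0\,x_1\cdots x_i}{\varepsilon\,r_i^0\,x_1\cdots x_i+(1-\varepsilon)\,\tilde r_i(x)\,y_1\cdots y_i}.$$

We shall also use

$$w_i^0=r_i^0p_i,\qquad d_i=w_i^0-w_i,\qquad u_i=\varepsilon w_i^0+(1-\varepsilon)w_i=w_i+\varepsilon d_i.$$

Note that $d_0=0$, and that all the $d_i$ vanish if and only if $R^0=R$. Implied constants may depend on $M,a,b,P$, and $R^0$, but never on $N$ or $\rho$.

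## 3. The mathematical tool

Call a family of $C^\infty$ functions on $I$ *smooth* if, for each $k\ge0$, their partial derivatives of order $k$ are bounded uniformly over the family. For example, a function that is jointly $C^\infty$ in $z\in I$ and in a parameter ranging over a compact box defines a smooth family. For a function $H$ on $I$, define the number

$$D_sH=\frac12\sum_{i=0}^M\frac{P_{i+1}(1-P_{i+1})}{s_ip_i}\,\partial_{i+1}^2H(P).$$

**Lemma 3.1.** *The output $Z$ of an $(m,s)$-run satisfies*

$$\mathbb E\,H(Z)=H(P)+\frac{D_sH}{m}+O\Bigl(\frac1{m^2}\Bigr),$$

*uniformly for $m\ge1$, $H$ in a smooth family, and $s$ in a compact subset of $\{1\}\times(0,\infty)^M$.*

*Proof.* See Appendix A.

We shall evaluate $D_s$ on squares and on products. If $H(P)=0$, then (2.2) gives

$$D_s(H^2)=v\sum_{i=0}^M\frac{w_i^2}{s_ip_i}\bigl(P_{i+1}\,\partial_{i+1}H(P)\bigr)^2.\tag{3.1}$$

If $H(z)=f_1(z_1)\cdots f_{M+1}(z_{M+1})$ with positive factors, then

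$$D_sH=\frac{H(P)}2\sum_{i=0}^M\frac{\kappa f_{i+1}(P_{i+1})}{s_ip_i},\qquad\text{where }\ \kappa f(t)=t(1-t)\frac{f''(t)}{f(t)}.\tag{3.2}$$

Affine factors contribute nothing. For the other factors that occur, differentiation gives the following values.

| $f$ | $1/t$ | $1/\psi$ | $\varphi$ | $\psi$ | $1/\varphi$ |
|---|---|---|---|---|---|
| $\kappa f(t)$ | $\dfrac{2(1-t)}t$ | $\dfrac{3/4}{t(1-t)}-2$ | $\dfrac{3/4-t}{t(1-t)}$ | $-\dfrac{1/4}{t(1-t)}$ | $\dfrac{t-1/4}{t(1-t)}$ |

## 4. The asymptotically optimal algorithm

### 4.1. Expansions of the cost and the variance

**Theorem 4.1.** *Let $P\in(a,b)^{M+1}$. Uniformly for $1\le\rho\le N/2$,*

$$C=N\Bigl(C_{\rm opt}+\frac{B_1}\rho+B_2\varepsilon+O\Bigl(\frac1{\rho^2}+\frac1N\Bigr)\Bigr),$$

*where $B_2=\sum_{i=1}^Md_i$ and*

$$B_1=\frac12\sum_{i=1}^Mw_i\left(\frac{3/4}{P_1(1-P_1)}-2+2\sum_{k=1}^{i-1}\frac{1-P_{k+1}}{r_k^0p_{k+1}}+\frac{3/4-P_{i+1}}{r_i^0p_{i+1}(1-P_{i+1})}\right).$$

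*Proof.* See Appendix B.

**Theorem 4.2.** *Let $P\in(a,b)^{M+1}$. Uniformly for $1\le\rho\le N/2$,*

$$\operatorname{var}(\tilde P)=\frac{\mathbb P(L)^2}N\left(v\sum_{i=0}^M\frac{w_i^2}{u_i}+\frac{A_1}\rho+O\Bigl(\frac1{\rho^2}+\frac1N\Bigr)\right).\tag{4.1}$$

*In particular,*

$$\operatorname{var}(\tilde P)=\frac{\mathbb P(L)^2}N\left(V_{\rm opt}+\frac{A_1}\rho+A_2\varepsilon+A_3\varepsilon^2+O\Bigl(\varepsilon^3+\frac1{\rho^2}+\frac1N\Bigr)\right).\tag{4.2}$$

*Here*

$$A_1=\frac12\sum_{i=1}^M\left(\frac{P_{i+1}-1/4}{r_i^0r_ip_{i+1}^2}-\frac{w_i}{4P_1^2}\right),\qquad A_2=-vB_2,\qquad A_3=v\sum_{i=1}^M\frac{d_i^2}{w_i}.$$

*Proof.* See Appendix C.

Since $w_i=r_ip_i$ and $d_i=p_i(r_i^0-r_i)$, these five constants are those of [8]. Take $\rho=\lambda N^{1-\alpha}+O(1)$ with $\lambda>0$ and $0<\alpha<1$. Then $\varepsilon=\lambda N^{-\alpha}+O(1/N)$, and the remainders are $o(N^{-2\alpha})+o(N^{\alpha-1})$. This gives Theorems 4.1 and 4.2 of [8].

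**Remark 4.1.** The hypothesis is written $P_i\in[a,b]$ in [8], but the exponential bounds used there are trivial at the endpoints, and both expansions can fail. Take $M=1$, $a<P_1<b$, $P_2=a$, and $\rho=\lceil\sqrt N\rceil$.

For the cost, $\tilde r_1(X)\le\varphi(a)/\psi(X_1)-c(X_2-a)$ for some $c>0$. By the central limit theorem, $\mathbb E(X_2-a)$ is at least a positive multiple of $\rho^{-1/2}$. As $Y_1$ is independent of $X$, formulas (A.1) and (B.1) below give $C/N\le C_{\rm opt}-c'N^{-1/4}$ for large $N$, with $c'>0$. The expansion would give $C_{\rm opt}+O(N^{-1/2})$.

For the variance, $\tilde P-Y_1Y_2=O(\varepsilon|X-Y|)$. Hence $\sqrt N(\tilde P/\mathbb P(L)-1)$ converges in law, with bounded fourth moments, to $\sqrt v\,(\xi_1+\sqrt{w_1}\,\xi_2^+)$, where $\xi_1,\xi_2$ are independent standard normal variables. The limiting variance is strictly less than $V_{\rm opt}=v(1+w_1)$.

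### 4.2. Optimization of the learning phase

As in [8], we consider learning phases with $\rho\to\infty$ and $\rho/N\to0$. We do not require $\rho$ to be a power of $N$. Set

$$\Gamma_1=C_{\rm opt}(A_1+vB_1),\qquad\Gamma_2=A_2B_2+A_3C_{\rm opt},\qquad h(\lambda)=\frac{\Gamma_1}\lambda+\Gamma_2\lambda^2.$$

**Proposition 4.1.** *Let $P\in(a,b)^{M+1}$ and $R^0\ne R$. Then $\Gamma_1,\Gamma_2>0$ and, as $\rho\to\infty$ with $\rho/N\to0$,*

$$\operatorname{var}(\tilde P)=\frac{\mathbb P(L)^2}C\left(V_{\rm opt}C_{\rm opt}+\Bigl(\frac{C_{\rm opt}}C\Bigr)^{2/3}h\Bigl(\frac\rho{N^{2/3}}\Bigr)(1+o(1))\right).\tag{4.3}$$

*For a given cost, the second term is asymptotically minimal if and only if $\rho\sim\lambda_sN^{2/3}$, where*

$$\lambda_s=\left(\frac{C_{\rm opt}\bigl(A_1+B_1(1/P_1-1)\bigr)}{2(A_2B_2+A_3C_{\rm opt})}\right)^{1/3}.$$

*In particular, the optimal exponent is $\alpha=\frac13$.*

*Proof.* By (2.2), $vw_i=(1-P_{i+1})/(r_ip_{i+1})$, so $A_1$ can be written as

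$$A_1=\frac v2\sum_{i=1}^Mw_i\left(\frac{P_{i+1}-1/4}{r_i^0p_{i+1}(1-P_{i+1})}-\frac{1/4}{P_1(1-P_1)}\right).\tag{4.4}$$

Adding $vB_1$ and using $P_1(1-P_1)\le\frac14$, we get

$$A_1+vB_1\ge\frac v4\sum_{i=1}^M\frac{w_i}{r_i^0p_{i+1}(1-P_{i+1})}>0.$$

Next, the Cauchy–Schwarz inequality gives

$$\frac{\Gamma_2}v=\sum_{i=0}^Mw_i\sum_{i=0}^M\frac{d_i^2}{w_i}-\Bigl(\sum_{i=0}^Md_i\Bigr)^2\ge0.$$

Equality would force $d$ to be proportional to $w$. Since $d_0=0$ and $w_0=1$, this would mean $d=0$, which is excluded.

Now multiply the expansion of $C$ by (4.2). The terms linear in $\varepsilon$ cancel, because $A_2C_{\rm opt}+B_2V_{\rm opt}=0$. As $\varepsilon/\rho=1/N$, we obtain

$$\frac{C\operatorname{var}(\tilde P)}{\mathbb P(L)^2}=V_{\rm opt}C_{\rm opt}+\frac{\Gamma_1}\rho+\Gamma_2\varepsilon^2+O\Bigl(\varepsilon^3+\frac1{\rho^2}+\frac1N\Bigr).$$

The remainder is negligible compared with $\Gamma_1/\rho+\Gamma_2\varepsilon^2=N^{-2/3}h(\rho/N^{2/3})$, and $N\sim C/C_{\rm opt}$. This proves (4.3). Finally, $h$ is continuous, tends to infinity at $0$ and at $\infty$, and has its only minimum at $(\Gamma_1/(2\Gamma_2))^{1/3}=\lambda_s$. ∎

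**Remark 4.2.** For a large budget $\bar C$, take $\rho=\lceil\lambda_s(\bar C/C_{\rm opt})^{2/3}\rceil$ and the largest $N$ whose cost is at most $\bar C$. Theorem 4.1 gives $C=\bar C+O(1)$. Thus (4.3) holds with $\bar C$ in place of $C$, and the asymptotic minimum is attained within the budget.

**Remark 4.3.** If $R^0=R$, then $u_i=w_i$ and $B_2=0$. Theorem 4.1 and (4.1) then give $C\operatorname{var}(\tilde P)/\mathbb P(L)^2=V_{\rm opt}C_{\rm opt}+(\Gamma_1+o(1))/\rho$, still with $\Gamma_1>0$. No finite $\lambda$ is optimal, in agreement with [8, Remark 4.2].

## 5. Conclusion

For transition probabilities interior to the truncation interval, the expansions of [8] follow from one formula applied to each phase in turn. The proof also shows where the exponent $\frac23$ comes from. Estimating the splitting numbers causes a relative loss of order $1/\rho$. Running the learning phase with nonoptimal splitting numbers moves the pooled allocation from $w$ to $w+\varepsilon d$. Since $w$ is optimal, this causes a loss of order only $\varepsilon^2$. The two losses balance when $\rho$ is of order $N^{2/3}$.

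## Appendix A. Proof of Lemma 3.1

*One level.* Let $q\in(a,b)$, let $f$ range over a smooth family on $[a,b]$, and let $T$ be the Taylor polynomial of $f$ of degree three at $q$. There is a constant $c$, uniform in $f$, such that

$$|f(a\vee t\wedge b)-T(t)|\le c\,(t-q)^4,\qquad 0\le t\le1.$$

On $[a,b]$ this is Taylor's theorem. Elsewhere, the left-hand side is bounded and $|t-q|\ge\min(q-a,b-q)>0$.

Let $U$ be the fraction of successes in $K\ge1$ independent trials with success probability $q$, and put $\sigma^2=q(1-q)$. The first four moments of $U-q$ are

$$0,\qquad\frac{\sigma^2}K,\qquad\frac{\sigma^2(1-2q)}{K^2},\qquad\frac{3\sigma^4}{K^2}+\frac{\sigma^2(1-6\sigma^2)}{K^3}.$$

Therefore

$$\mathbb E\,f(a\vee U\wedge b)=f(q)+\frac{q(1-q)}{2K}f''(q)+O(K^{-2}).\tag{A.1}$$

*All levels.* We prove the lemma for all smooth families that depend only on $z_1,\dots,z_k$, by induction on $k$. The case $k=0$ is trivial. Let $H$ depend only on $z_1,\dots,z_{k+1}$, put $q=P_{k+1}$, and define

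$$H_0(z)=H(z_1,\dots,z_k,q),\qquad H_1(z)=\frac{q(1-q)}{2s_kz_1\cdots z_k}\,\partial_{k+1}^2H(z_1,\dots,z_k,q).$$

Both are smooth families in $z_1,\dots,z_k$. Since $Z_i\ge a$, we have $K_k\ge ms_ka^k$ and

$$\frac1{K_k}=\frac1{ms_kZ_1\cdots Z_k}+O(m^{-2}),$$

with a deterministic implied constant. Apply (A.1) conditionally on $Z_1,\dots,Z_k$, and then the induction hypothesis:

$$\mathbb E\,H(Z)=\mathbb E\,H_0(Z)+\frac{\mathbb E\,H_1(Z)}m+O(m^{-2})=H(P)+\frac{D_sH_0+H_1(P)}m+O(m^{-2}).$$

By definition, $D_sH_0+H_1(P)=D_sH$. ∎

## Appendix B. Expansion of the cost

Rounding adds at most $2M$ trials, so

$$C=\rho\sum_{i=0}^Mr_i^0\,\mathbb E(X_1\cdots X_i)+(N-\rho)\sum_{i=0}^M\mathbb E\bigl(\tilde r_i(X)\,Y_1\cdots Y_i\bigr)+O(1).\tag{B.1}$$

The set $\tilde r(I)$ is compact. Hence Lemma 3.1 applies to $Y$ given $X$, with a remainder uniform in $X$. Since $D_s(z_1\cdots z_i)=0$, the lemma gives

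$$\mathbb E(X_1\cdots X_i)=p_i+O(\rho^{-2}),\qquad\mathbb E(Y_1\cdots Y_i\mid X)=p_i+O(N^{-2}).$$

It also gives $\mathbb E\,\tilde r_i(X)=r_i+D_{r^0}\tilde r_i/\rho+O(\rho^{-2})$. Using $\varepsilon/\rho=1/N$, we find

$$\frac CN=\sum_{i=0}^Mu_i+\frac1\rho\sum_{i=1}^Mp_i\,D_{r^0}\tilde r_i+O\Bigl(\frac1{\rho^2}+\frac1N\Bigr).$$

The first sum is $C_{\rm opt}+B_2\varepsilon$. The second is $B_1$, by (2.1), (3.2), and the entries for $1/\psi$, $1/t$, and $\varphi$ in the table. ∎

## Appendix C. Expansion of the variance

By (2.3), the relative error $\tilde P/\mathbb P(L)-1$ equals $F_\varepsilon(X,Y)$, where

$$F_\varepsilon(x,y)=\prod_{i=0}^M\frac{\theta_i(x,y)\,x_{i+1}+(1-\theta_i(x,y))\,y_{i+1}}{P_{i+1}}-1.$$

The denominators of the $\theta_i$ are positive, so $F$ is jointly $C^\infty$ in $(\varepsilon,x,y)\in[0,\frac12]\times I\times I$. Moreover,

$$F_\varepsilon(P,P)=0,\qquad F_0(x,y)=\frac{y_1\cdots y_{M+1}}{\mathbb P(L)}-1.\tag{C.1}$$

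In particular, $F_0(x,P)=0$. It follows that

$$F_\varepsilon(x,P)=\varepsilon\,g_\varepsilon(x),\qquad g_\varepsilon(P)=0,$$

where $g_\varepsilon(x)=\int_0^1(\partial_\varepsilon F)_{t\varepsilon}(x,P)\,dt$ is a smooth family. We define a second smooth family by

$$G_\varepsilon(x)=D_{\tilde r(x)}\bigl[F_\varepsilon(x,\cdot)^2\bigr].$$

*Integrating out the two phases.* Lemma 3.1, applied to $Y$ given $X$, yields

$$\mathbb E\bigl(F_\varepsilon(X,Y)^2\mid X\bigr)=\varepsilon^2g_\varepsilon(X)^2+\frac{G_\varepsilon(X)}{N-\rho}+O(N^{-2}).$$

Now apply it to $X$. Since $\varepsilon^2/\rho^2=N^{-2}$,

$$\mathbb E\,F_\varepsilon(X,Y)^2=\frac{\varepsilon^2D_{r^0}(g_\varepsilon^2)}\rho+\frac{G_\varepsilon(P)}{N-\rho}+\frac{D_{r^0}G_\varepsilon}{\rho(N-\rho)}+O\Bigl(\frac1{N\rho^2}+\frac1{N^2}\Bigr).\tag{C.2}$$

The same two steps give

$$\mathbb E\,F_\varepsilon(X,Y)=\varepsilon\,\mathbb E\,g_\varepsilon(X)+O(1/N)=O(\varepsilon/\rho+1/N)=O(1/N).$$

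So (C.2) is also an expansion of $\operatorname{var}(\tilde P)/\mathbb P(L)^2$. It remains to evaluate its three terms.

*The first two terms.* At $(P,P)$ we have $\theta_i=\varepsilon w_i^0/u_i$ and $1-\theta_i=(1-\varepsilon)w_i/u_i$. In the gradient of $F_\varepsilon$, the derivatives of $\theta_i$ are multiplied by $x_{i+1}-y_{i+1}$, which vanishes at that point. Hence

$$P_{i+1}\,\partial_{x_{i+1}}F_\varepsilon(P,P)=\theta_i,\qquad P_{i+1}\,\partial_{y_{i+1}}F_\varepsilon(P,P)=1-\theta_i.$$

Apply (3.1) to $F_\varepsilon(\cdot,P)=\varepsilon g_\varepsilon$ and to $F_\varepsilon(P,\cdot)$. The first two terms of (C.2) add up to

$$\frac vN\sum_{i=0}^Mw_i^2\left(\frac{\theta_i^2}{\varepsilon w_i^0}+\frac{(1-\theta_i)^2}{(1-\varepsilon)w_i}\right)=\frac vN\sum_{i=0}^M\frac{w_i^2}{u_i}.$$

*The third term.* Since $G$ is jointly $C^\infty$ in $(\varepsilon,x)$, this term equals

$$\frac{D_{r^0}G_0+O(\varepsilon)}{N\rho}=\frac{D_{r^0}G_0}{N\rho}+O(N^{-2}).$$

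By (C.1), (3.1), and (2.1),

$$G_0(x)=v\sum_{i=0}^M\frac{w_i^2}{\tilde r_i(x)\,p_i}=v+v\sum_{i=1}^Mw_ir_i\,\frac{\psi(x_1)\,x_2\cdots x_i}{\varphi(x_{i+1})}.$$

Formula (3.2) and the entries for $\psi$ and $1/\varphi$ in the table show that $D_{r^0}G_0$ is the right-hand side of (4.4), which is $A_1$. This proves (4.1).

Finally, (4.2) follows from the identity

$$\frac{w_i^2}{u_i}=w_i-\varepsilon d_i+\frac{\varepsilon^2d_i^2}{u_i}$$

and from $1/u_i=1/w_i+O(\varepsilon)$. ∎
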